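\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathtools,cite}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{assum}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Av}{\mathsf{A}}

\begin{document}

\title{Learning the Physical State from Outputs: Rigidity, a Sharp Error Exponent, and Safe Episodic Control of Affine Nonlinear Systems}
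\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safe output-feedback learning controllers fit a drift model to input-output data and enforce constraints on the state of that model. This paper studies when that state is the physical one, and how accurate it is. The control effectiveness $g$ and the output matrix $C$ are known, and the drift is an unknown member of a bounded, uniformly observable class of $C^s$ vector fields, $s\geq2$. A Lie-algebraic condition on $(g,C)$, called rigidity, is shown to be sufficient for recovery of the state, and necessary for local recovery at generic points when the class has interior. Under rigidity, every model in the class that reproduces a family of test responses within $\delta$ predicts the true state within $O(\delta^{(s+1)/(s+2)})$, over finite horizons and for inputs of bounded variation. The exponent is independent of the state dimension and of the observability index. For a compact safe set near whose boundary the input dominates the drift, and given resets to densely spread unknown initial states, a learning algorithm is constructed that never violates the constraint. After polynomially many batches of episodes with noise level $\delta$, its cost following a short probe is within $O(\delta^{(s+1)/(s+2)})$ of the finite-horizon constrained optimum. Lower bounds on the estimation error and on the safety margin show that the exponent cannot be improved for either, even for single-input systems.
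\end{abstract}

\section{Introduction}
Safety constraints are written in physical coordinates. When the drift of a system is unknown and only part of its state is measured, the controller must check them on the state of a learned model, and a model can predict the output perfectly while its state is wrong. The aim of this paper is to identify when input-output data determine the physical state, to find the attainable accuracy, and to attain it without violating the constraints.

Control barrier functions (CBFs) \cite{ames} have been combined with adaptive optimal control in results such as \cite{cohen}, and methods that gradually enlarge a certified region are developed in \cite{berkenkamp,prajapat}. These results use measurements of the state. Output-feedback CBFs \cite{agrawal,vanwijk,mousavi} remove that requirement, but they need an observer with a known error bound, which is usually obtained from a known model.

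Ogri, Qureshi, Bell, Makumi, and Kamalapurkar \cite{ogri} address both difficulties at once. They take the control effectiveness $g$ and the output matrix $C$ to be known, learn the entire drift with a neural network observer, and robustify the CBF by a bound $\varepsilon$ on the estimation error. They select $\varepsilon$ heuristically and leave more accurate bounds to future work. Their formulation raises a prior question, namely whether knowledge of $g$ and $C$ permits a small $\varepsilon$ at all.

Realization theory shows that exact data determine a minimal system up to a diffeomorphism \cite{sussmann77,jakubczyk}, and the similarity transformation method \cite{vajda} uses this fact to test identifiability of parameters. For systems without inputs, an entirely unknown drift is identifiable only if the full state is measured \cite{loman}. With inputs, signal injection reveals Lie derivatives of the output along $g$ \cite{combes}, and \cite{martinelli} characterizes observability under unknown time signals. To our knowledge, no earlier result converts the output misfit of a nonparametric drift model into a bound of optimal order on its error in physical coordinates.

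In this paper, such a bound is established for bounded, uniformly observable classes of $C^s$ drifts, $s\geq2$. The governing condition, called rigidity, states that the Lie derivatives of the output along $g$, together with the linear relations among the Lie brackets of $g$, determine the state. It draws on the equivalence theory of Nagano \cite{nagano} and Krener \cite{krener}. If its rank part fails at a generic point, then exact local data do not determine the state (Theorem~\ref{thm:nec}). If it holds, then an output misfit $\delta$ on a family of tests implies a finite-horizon state error of order $\delta^{(s+1)/(s+2)}$, however the model was trained (Theorem~\ref{thm:main}). Given resets and enough control authority near the boundary of the safe set, this accuracy is reached safely and yields near-optimal control (Theorem~\ref{thm:safe}). The exponent is optimal for estimation and for the safety margin (Theorem~\ref{thm:lower}).

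The main difficulty is that a hidden state may lie many differentiations away from the output, and each differentiation brings in the unknown drift. On a single trajectory the exponent can decay geometrically with the number of differentiations (Proposition~\ref{prop:single}). The analysis avoids this loss by building an approximate conjugacy between the plant and the model, eliminating the learned drift from it, and showing that an approximate symmetry of a rigid pair is close to the identity. All averages used in the argument are one-sided. The estimate therefore holds up to the boundary of the explored region, which is what allows that region to be enlarged safely.

\section{Problem Formulation and Preliminaries}
\subsection{System Description}
The plant is
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad y=Cx+w,
\end{equation}
where $x\in\R^n$, $y\in\R^q$, the input takes values in $\cU\coloneqq\{u\in\R^m:\|u\|\leq\bar u\}$, and the noise satisfies $\|w(t)\|\leq\delta$. The controller knows $g$, $C$, and $\delta$.

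\begin{assum}\label{ass:smooth}
The columns $g_1,\dots,g_m$ of $g$ are smooth and bounded, with bounded derivatives of every order. The drift belongs to a known set $\cF$ that is bounded in $C^s(\R^n;\R^n)$ for an integer $s\geq2$.
\end{assum}

Global boundedness can be arranged by a cutoff outside a neighborhood of the operating region, which is a closed ball $\Omega$. A \emph{model} is \eqref{eq:sys} with $f$ replaced by some $\hat f\in\cF$. Throughout,
\begin{equation}\label{eq:scales}
r\coloneqq\delta^{1/(s+2)},\qquad \varepsilon\coloneqq r^{s+1}=\delta/r=\delta^{(s+1)/(s+2)}.
\end{equation}
Constants in $O(\cdot)$, and thresholds implicit in the word ``small,'' may depend on the problem data and on fixed bounds for the duration and total variation of inputs. They never depend on $f,\hat f\in\cF$, on $\delta$, or on the noise. The symbol $D$ denotes the Jacobian, $L_X\phi\coloneqq D\phi\,X$, and $\mathbf e_i$ is the $i$th unit vector.

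Let $x_f(t;a,u)$ be the solution of \eqref{eq:sys} from $a$, and let $\|u\|_*\coloneqq\sup_t\|\int_0^tu\|$. Integration by parts and Gr\"onwall's inequality give, on bounded intervals,
\begin{equation}\label{eq:gron}
x_f(t;a,u)-x_f(t;b,v)=O(\|a-b\|+\|u-v\|_*).
\end{equation}
The next assumption says that the state could be estimated if the drift were known.

\begin{assum}\label{ass:obs}
For every open ball $\cU'\subset\cU$ and every $\tau>0$, there exist an input $p:[0,\tau]\to\cU'$ of bounded variation and $c>0$ such that $Y_f(a)\coloneqq Cx_f(\cdot\,;a,p)$ satisfies
\begin{equation}\label{eq:obs}
\|Y_f(a)-Y_f(b)\|_{L^2}\geq c\|a-b\|
\end{equation}
for all $f\in\cF$ and $a,b\in\Omega$. Such an input is called a \emph{probe}.
\end{assum}

Assumption~\ref{ass:obs} follows from the usual observability test \cite{hermann}. Let $\cO_f$ be the smallest set of functions that contains the components of $Cx$ and contains $L_f\phi$ and each $L_{g_i}\phi$ whenever it contains a $C^2$ function $\phi$.

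\begin{lem}\label{lem:obs}
Suppose that, for every $f$ in the $C^1_{\mathrm{loc}}$ closure of $\cF$, the set $\cO_f$ separates the points of $\Omega$ and its differentials have rank $n$ on $\Omega$. Then Assumption~\ref{ass:obs} holds.
\end{lem}
\begin{proof}
Let $u_c$ be the center of $\cU'$ and set $p\coloneqq u_c+\alpha\sum_j2^{-j}\mathbf e_{i_j}1_{[t_j,\tau]}$. Here $\alpha>0$ is small, the $t_j\in(0,\tau)$ are distinct, and $\{t_j:i_j=i\}$ is dense for each $i$. If $b_0,\dots,b_m$ are continuous and $b_0+\sum_ib_ip_i=0$ almost everywhere, then all $b_i$ vanish, as is seen by comparing one-sided limits at the $t_j$.

Suppose that \eqref{eq:obs} fails for every $c>0$. By compactness, some $f$ in the closure has either two trajectories $x,x'$ from distinct points of $\Omega$ with $Cx\equiv Cx'$, or a trajectory $x$ from $\Omega$ and a nonzero solution $\xi$ of its variational equation with $C\xi\equiv0$. In the first case, differentiating an identity $\phi(x)\equiv\phi(x')$ and using the property of $p$ gives the same identity for $L_f\phi$ and $L_{g_i}\phi$. In the second case, the same is true of $D\phi(x)\xi\equiv0$ for $\phi\in C^2$. These identities thus hold on all of $\cO_f$, which contradicts the hypothesis at $t=0$.
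\end{proof}

\subsection{Control Barrier Functions}
For a smooth function $h$, let $\cS_\mu\coloneqq\{x:h(x)\geq\mu\}$. The safe set is $\cS\coloneqq\cS_0$.

\begin{assum}\label{ass:cbf}
The set $\cS$ lies in the interior of $\Omega$, and there exist $\mu_0,\eta>0$ such that $\bar u\|L_gh(x)\|\geq|L_fh(x)|+2\eta$ for all $f\in\cF$ whenever $0\leq h(x)\leq2\mu_0$.
\end{assum}

If $L_gh\neq0$ on $\{h=0\}$, as in \cite{ogri}, then the inequality holds for small $\mu_0$ and large $\bar u$. Let $\kappa\coloneqq\bar u(L_gh)^\top/\|L_gh\|$. By equicontinuity, there is $\tau_h>0$ with the following property.
\begin{itemize}
\item[(H)] If $0\leq h(a)\leq2\mu_0$, then $\dot h\geq\eta$ on $[0,\tau_h]$ along the solutions of $\dot x=\pm f(x)+g(x)\kappa(a)$ from $a$.
\end{itemize}
The following lemma is a version of a construction of Soner \cite{soner}.

\begin{lem}\label{lem:soner}
Let Assumptions~\ref{ass:smooth} and \ref{ass:cbf} hold, and let $0\leq\nu\leq2\mu_0$. Suppose that a trajectory with drift in $\cF$ and input $u$ starts in $\cS_\nu$ and stays in $\cS_{\nu-d}$ on a bounded interval, with $d>0$ small. Then $O(1)$ constant pieces of total duration $O(d)$ can be inserted into $u$, delaying the remainder and truncating at the final time, so that the trajectory stays in $\cS_\nu$.
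\end{lem}
\begin{proof}
At the first time $t_1$ with $h(x(t_1))=\nu$, insert the input $\kappa(x(t_1))$ for a time $2d/\eta$. By (H), the state moves by $O(d)$ and $h$ rises by at least $2d$. Let $x'$ be the trajectory from the new state under the rest of $u$, on the original time axis. Then $x'-x=O(d)$, so $h(x')-h(x)$ has derivative $O(d)$ and remains at least $d$ for a time independent of $d$. The modified trajectory lies in $\cS_\nu$ during that time and in $\cS_{\nu-O(d)}$ afterwards. Repeating the step $O(1)$ times covers the interval.
\end{proof}

Such insertions change $u$ by $O(d)$ in $\|\cdot\|_*$, change the cost below by $O(d)$, and add $O(1)$ to the variation of $u$. Learning takes place under the following excitation condition.

\begin{assum}\label{ass:reset}
Each episode starts from an unknown state in $\cS_{\mu_0}$ and can be ended by the learner at any time. Episodes come in finite batches, and every point of $\cS_{\mu_0}$ is within $\delta$ of an initial state of each batch.
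\end{assum}

For example, $O(\delta^{-n}\log(1/\delta))$ independent draws from a density bounded below on $\cS_{\mu_0}$ form such a batch, with failure probability at most any prescribed power of $\delta$.

\begin{prob}\label{prob:main}
Given $T>0$, a smooth function $Q$, and $R=R^\top\succ0$, let
\begin{equation}
J(a,u)\coloneqq\int_0^T\big(Q(x_f(t;a,u))+u^\top Ru\big)\dd t,
\end{equation}
and let $J^*(a)$ be its infimum over measurable inputs in $\cU$ that keep the true plant in $\cS$. Using only $u$ and $y$, and without ever leaving $\cS$, learn a controller whose cost is close to $J^*$.
\end{prob}

\section{Rigidity}
Let $\cL$ be the Lie algebra generated by $g_1,\dots,g_m$, and let $\cL(x)\coloneqq\{Z(x):Z\in\cL\}$. A point is \emph{regular} if $\dim\cL(\cdot)$ is constant near it. Set $\cL_x\coloneqq\{Z\in\cL:Z(x)=0\}$ if $x$ is regular, and $\cL_x\coloneqq\{0\}$ otherwise. Let $\cO$ consist of the components of $Cx$ and all their iterated Lie derivatives along the $g_i$. Define
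\begin{equation}\label{eq:N}
\cN(x)\coloneqq\bigcap_{\phi\in\cO}\ker D\phi(x)\ \cap\bigcap_{Z\in\cL_x}\ker DZ(x).
\end{equation}
None of these objects involves the drift.

\begin{defn}\label{def:rigid}
The pair $(g,C)$ is \emph{rigid} at $x\in\Omega$ if
\begin{itemize}
\item[(R1)] $\cN(x)=\{0\}$, and
\item[(R2)] no $x'\in\Omega\setminus\{x\}$ satisfies $\phi(x')=\phi(x)$ for all $\phi\in\cO$ and $Z(x')=0$ for all $Z\in\cL_x$.
\end{itemize}
\end{defn}

By the inverse function theorem, (R1) implies (R2) when $\Omega$ is a small ball about $x$. Call a point \emph{generic} if $\dim\cL(\cdot)$ and $\dim\cN(\cdot)$ are both constant near it. The following theorem shows that (R1) is necessary at such points.

\begin{thm}\label{thm:nec}
Generic points form an open dense set. If $x_*$ is generic and $\cN(x_*)\neq\{0\}$, then there are a ball $\cB$ about $x_*$ and a smooth compactly supported vector field $e$, nonzero on $\overline{\cB}$, whose flow $\psi_\lambda$ has the following property. For small $\lambda$ and every smooth $f$, the map $\psi_\lambda$ takes each trajectory of \eqref{eq:sys} in $\cB$ to a trajectory with the same input and output and with drift
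\[
f_\lambda\coloneqq(D\psi_\lambda f)\circ\psi_\lambda^{-1}.
\]
In particular, if a smooth $f$ lies in the $C^s$ interior of $\cF$, then the worst-case estimation error is bounded away from zero for any amount of noise-free data from trajectories of $f$ in $\cB$.
\end{thm}
\begin{proof}
Near a regular point, choose a frame $Z_1,\dots,Z_d\in\cL$ of $\cL(\cdot)$, and write $Z=\sum_ja_j^ZZ_j$ for $Z\in\cL$. The elements of $\cL_x$ are the fields $Z-\sum_ja_j^Z(x)Z_j$, whose derivatives at $x$ are $\sum_jZ_j(x)Da_j^Z(x)$. Hence $\cN$ is the common kernel of the differentials of the algebra $\mathcal A$ generated by $\cO$ and all $a_j^Z$. Semicontinuity of rank now gives the first assertion. Near $x_*$, $\cN$ is a smooth vector bundle.

For $X\in\cL$, the operator $L_X$ maps $\cO$ into its linear span, and
\[
L_Xa_k^Z=a_k^{[X,Z]}-\sum\nolimits_ja_j^Za_k^{[X,Z_j]}.
\]
Thus $L_X\mathcal A\subset\mathcal A$, and $[X,e]$ is a section of $\cN$ whenever $e$ is. The rule $\nabla_{\sum b_jZ_j}e\coloneqq\sum_jb_j[Z_j,e]$ therefore defines a connection on $\cN$ along the leaves of $\cL(\cdot)$. Since $L_ea_j^Z=0$, it satisfies $\nabla_Ze=[Z,e]$ for every $Z\in\cL$, so it is flat by the Jacobi identity.

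Parallel transport of a nonzero section from a transversal to the leaves gives a nonzero field $e$ near $x_*$ with $[g_i,e]=0$ and $Ce=0$. Cut it off outside a neighborhood of $\overline\cB$. Then $D\psi_\lambda g=g\circ\psi_\lambda$ and $C\psi_\lambda(x)=Cx$ on $\cB$ for small $\lambda$, which proves the trajectory property. Finally, $f_\lambda\to f$ in $C^s$, so $f_\lambda\in\cF$ for some fixed small $\lambda\neq0$. The data cannot distinguish the state $x$ of $f$ from the state $\psi_\lambda(x)$ of $f_\lambda$.
\end{proof}

\section{State Observer Design}
Fix $\tau_0>0$ and a finite set $\mathcal P$ of probes. A \emph{test input} consists of a probe in $\mathcal P$, then a constant in $\cU$ held for a time in $[0,\tau_0]$, and then another probe in $\mathcal P$. A \emph{test trajectory} is a trajectory of the plant under a test input.

\begin{defn}\label{def:cons}
A model $\hat f\in\cF$ is \emph{$\delta$-consistent} on a set $\cD$ if, for every test trajectory $x$ contained in $\cD$, some model trajectory $z$ with the same input satisfies $\|Cz(t)-Cx(t)\|\leq\delta$ and $\dist(z(t),\Omega)\leq\delta$ throughout.
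\end{defn}

The initial state of $z$ may be fitted separately for each test. The following theorem is the main result.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:smooth} and \ref{ass:obs} hold, and let $\cK$ and $\cD$ be as in one of the following cases.
\begin{itemize}
\item[(a)] $\cK$ is compact, $(g,C)$ is rigid at every point of $\cK$, and $\cD\subset\Omega$ is a neighborhood of $\cK$.
\item[(b)] Assumption~\ref{ass:cbf} holds, $(g,C)$ is rigid at every point of $\cS$, and $\cK=\cD=\cS_\mu$ with $0\leq\mu\leq\mu_0$.
\end{itemize}
For every $\tau_0>0$ there is a finite set $\mathcal P$ of probes, each of duration at most $\tau_0$, with the following property. For all $T,\Lambda>0$ there exist $c,\delta_0>0$ such that, if $f,\hat f\in\cF$ and $\hat f$ is $\delta$-consistent on $\cD$ with $0<\delta\leq\delta_0$, then
\begin{equation}\label{eq:main}
\|x_{\hat f}(t;a,u)-x_f(t;a,u)\|\leq c\,\delta^{(s+1)/(s+2)}
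\end{equation}
whenever $u$ has variation at most $\Lambda$, $t\leq T$, and $x_f(\cdot\,;a,u)$ stays in $\cK$ on $[0,t]$. Moreover, $\|\hat f-f\|\leq c\,\delta^{s/(s+2)}$ on $\cK$. In case (b), $\mathcal P$, $c$, and $\delta_0$ are independent of $\mu$.
\end{thm}

The proof is given in Section~\ref{sec:analysis}. The theorem yields a bounded-error observer, which is the ingredient required by robust CBF designs. For an input $u$ that begins with a fixed probe $p$, let $Y$ be the output map of $p$ and define
\begin{equation}\label{eq:observer}
\hat a\in\arg\min_{a\in\Omega}\|y-Y_{\hat f}(a)\|_{L^2},\quad \hat x(t)\coloneqq x_{\hat f}(t;\hat a,u).
\end{equation}
The estimate is available from the end of the probe onward.

\begin{cor}\label{cor:obs}
In the setting of Theorem~\ref{thm:main}, let $u$ have variation at most $\Lambda$. If the plant stays in $\cK$ during the probe and up to time $t\leq T$, then $\hat x-x=O(\varepsilon)$ on $[0,t]$.
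\end{cor}
\begin{proof}
By \eqref{eq:main}, the residual in \eqref{eq:observer} is $O(\varepsilon)$ at $a=x(0)$, and hence at $\hat a$. Then \eqref{eq:obs} gives $\hat a-x(0)=O(\varepsilon)$, and the claim follows from \eqref{eq:gron} and \eqref{eq:main}.
\end{proof}

\section{Error Analysis}\label{sec:analysis}
The analysis has three stages. Lemma~\ref{lem:conj} constructs a map $\psi$ from plant states to model states. Lemma~\ref{lem:rigid} bounds $\psi-\id$ by the failure of $\psi$ to be a symmetry of $(g,C)$. Lemma~\ref{lem:boot} shows that this failure is $O(\varepsilon)$.

Fix $x_*\in\cK$ in case (a), or $x_*\in\cS$ in case (b). Let $\cB$ be an open ball about $x_*$. It will be shrunk finitely many times, independently of $f$, $\hat f$, $\delta$, and $\mu$, and all constants below are independent of $\mu$. In case (a), or if $h(x_*)>\mu_0$, we take $\cB\subset\cD$ and call this the \emph{interior case}. Otherwise we are in the \emph{boundary case}. We may assume that $\cD\cap\cB\neq\emptyset$.

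There are an open ball $\cU_*\subset\cU$ and $\tau\in(0,\tau_0]$ such that the following holds.
\begin{itemize}
\item[(I)] Solutions of $\dot x=\pm f(x)+g(x)u$ with $u(t)\in\cU_*$ that start in $\cD\cap\cB$ stay in $\cD$ on $[0,\tau]$.
\end{itemize}
In the interior case it suffices to take $\tau$ and $\cB$ small. In the boundary case, also take $\cU_*$ close to $\kappa(x_*)$, so that $\dot h>0$.

We also use the following interpolation inequality. If $F$ is bounded in $C^s(\cB)$ and $F=O(\rho^s)$ on $\cD\cap\cB$, with $\rho$ small, then after shrinking $\cB$,
\begin{equation}\label{eq:interp}
D^jF=O(\rho^{s-j})\quad\text{on }\cD\cap\cB,\quad 0\leq j\leq s.
\end{equation}
Indeed, within distance $\rho$ of each such point, $\cD$ contains a ball of radius proportional to $\rho$, since $Dh\neq0$ in the boundary case. The Taylor polynomial of $F$ of degree $s-1$ is $O(\rho^s)$ on that ball, which bounds its coefficients.

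\begin{lem}\label{lem:conj}
Let $p^\pm$ be probes of duration $\tau$ with values in $\pm\cU_*$, and suppose that $p^\pm\in\mathcal P$. If $\hat f$ is $\delta$-consistent on $\cD$, then there is a map $\psi$, bounded in $C^s(\cB)$, such that for $x\in\cD\cap\cB$,
\begin{gather}
C\psi(x)=Cx+O(\delta),\quad\dist(\psi(x),\Omega)=O(\delta),\label{eq:out}\\
\psi(x_f(t;x,u))=x_{\hat f}(t;\psi(x),u)+O(\delta).\label{eq:conj}
\end{gather}
Equation \eqref{eq:conj} holds for every constant $u\in\cU$ and $t\in[0,\tau]$ such that the plant stays in $\cD\cap\cB$ on $[0,t]$.
\end{lem}
\begin{proof}
Let $a(x)$ be the state from which $p^-$ leads the plant to $x$. This map is bounded in $C^s(\cB)$. For $x\in\cD\cap\cB$, property (I) shows that the trajectory from $a(x)$ under $p^-$ followed by $p^+$ is a test trajectory in $\cD$. Let $Y$ be the output map of $p^-$. The initial state of any model trajectory that matches the first probe as in Definition~\ref{def:cons} is within $\delta$ of a point $b\in\Omega$ with
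\begin{equation}\label{eq:match}
\|Y_{\hat f}(b)-Y_f(a(x))\|_{L^2}=O(\delta).
\end{equation}

Fix one such pair $(x^0,b^0)$. By \eqref{eq:obs}, every such pair $(x,b)$ satisfies $b-b^0=O(\|x-x^0\|+\delta)$, and $DY_{\hat f}(b^0)$ has a left inverse $\Pi:L^2\to\R^n$ of norm $O(1)$. Since $\Pi Y_{\hat f}$ is locally bounded in $C^s$ and $s\geq2$, it is invertible on a ball of fixed radius about $b^0$, with inverse bounded in $C^s$. For small $\cB$ and $\delta$, the map
\[
\beta(x)\coloneqq(\Pi Y_{\hat f})^{-1}\big(\Pi Y_f(a(x))\big)
\]
is thus defined on $\cB$, and \eqref{eq:match} implies $b=\beta(x)+O(\delta)$. Set $\psi(x)\coloneqq x_{\hat f}(\tau;\beta(x),p^-)$. Every model trajectory that matches the plant along the probe ending at $x$ ends within $O(\delta)$ of $\psi(x)$. This proves \eqref{eq:out}.

Now let $x'\coloneqq x_f(t;x,u)$, and consider two tests. The first reaches $x$ by $p^-$, reaches $x'$ by $u$, and continues with $p^+$. The second reaches $x'$ by $p^-$ and continues with $p^+$. When $p^+$ begins, the matching model trajectories are at $x_{\hat f}(t;\psi(x),u)+O(\delta)$ and at $\psi(x')+O(\delta)$, respectively. Both are within $\delta$ of $\Omega$, and their outputs under $p^+$ differ by at most $2\delta$. Hence \eqref{eq:obs} for $p^+$ gives \eqref{eq:conj}.
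\end{proof}

Let $\gamma^i_\sigma$ be the flow of $g_i$. A map $\psi$ is said to have \emph{defect} $E$ if, for $x\in\cD\cap\cB$, the quantities
\[
\|C\psi(x)-Cx\|,\quad \dist(\psi(x),\Omega),\quad \|\psi(\gamma^i_\sigma x)-\gamma^i_\sigma\psi(x)\|
\]
are at most $E$. The last bound is required for all $i$ and $|\sigma|\leq1$ such that the arc from $x$ to $\gamma^i_\sigma x$ lies in $\cD\cap\cB$.

The next proof uses the orbit theorem \cite{sussmann73}. It states that the set reached from a point by finitely many forward or backward flow arcs of a family of smooth vector fields is an immersed submanifold. Its tangent spaces are spanned by the fields of the family transported along such arcs, and it is preserved by the flow of every element of the generated Lie algebra.

\begin{lem}\label{lem:rigid}
There is a smaller ball $\cB'$ about $x_*$ such that every $\psi$ in a given bounded subset of $C^2(\cB)$ with small defect $E$ satisfies $\psi-\id=O(E)$ on $\cD\cap\cB'$.
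\end{lem}
\begin{proof}
Consider first the interior case. If $x_*$ is regular, shrink $\cB$ into a Frobenius chart of $\cL(\cdot)$. A \emph{word} is a finite composition $W$ of the flows $\gamma^i_\sigma$ whose path from $x_*$ stays in $\cB$, and a \emph{loop} is a word that fixes $x_*$. For each word and for $x$ near $x_*$,
\begin{equation}\label{eq:word}
\psi(W(x))=W(\psi(x))+O(E),
\end{equation}
uniformly under small changes of the flow times.

\emph{Step 1: Finitely many words detect all directions.} Let $\xi\neq0$. By (R1), either $D\phi(x_*)\xi\neq0$ for some $\phi\in\cO$, or $x_*$ is regular and $DZ(x_*)\xi\neq0$ for some $Z\in\cL_{x_*}$. In the first case, $CDW(x_*)\xi\neq0$ for some word, because $\phi$ is a mixed derivative of a component of $CW$ with respect to the flow times at zero. In the second case, lift each field $X$ to $(X(x),DX(x)\xi)$ on $\cB\times\R^n$. Lifting preserves brackets, so $(x_*,\exp(tDZ(x_*))\xi)$ lies in the orbit of $(x_*,\xi)$ under the lifted $g_i$. Hence some loop $H$ has $DH(x_*)\xi\neq\xi$. Intersecting kernels, we obtain finitely many words $W_j$ and loops $H_l$ such that, for all $\xi$,
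\begin{multline}\label{eq:inj}
\|\xi\|\leq c\sum\nolimits_j\|CDW_j(x_*)\xi\|\\
+c\sum\nolimits_l\|(DH_l(x_*)-I)\xi\|.
\end{multline}

\emph{Step 2: Loops can be closed at nearby points.} Loops are used only if $x_*$ is regular. The orbit of $x_*$ in $\cB$ then has tangent space $\cL(x_*)$, which therefore has a basis of vectors $DP_k(x_*)^{-1}g_{i_k}(P_k(x_*))$, where the $P_k$ are words. Let $\Gamma_\sigma$ be the composition of the maps $P_k^{-1}\circ\gamma^{i_k}_{\sigma_k}\circ P_k$. Words preserve the transversal coordinates of the chart. The implicit function theorem, applied to the leaf coordinates, gives a continuous $\sigma_l(x)$ with $\sigma_l(x_*)=0$ such that the word $H_{l,x}\coloneqq\Gamma_{\sigma_l(x)}\circ H_l$ fixes $x$. Its derivative at $x$ tends to $DH_l(x_*)$ as $x\to x_*$.

Let $e\coloneqq\psi(x)-x$. By \eqref{eq:word},
\begin{align*}
CW_j(x+e)&=CW_j(x)+O(E),\\
H_{l,x}(x+e)&=x+e+O(E).
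\end{align*}
Taylor expansion and \eqref{eq:inj} yield, for $x$ near $x_*$,
\begin{equation}\label{eq:quad}
\|e\|\leq c'(E+\|e\|^2).
\end{equation}

\emph{Step 3: The quadratic term can be absorbed.} Any sequence of maps with defects tending to zero has a subsequence that converges in $C^1_{\mathrm{loc}}$. The limit $\psi_\infty$ takes values in $\Omega$, preserves $Cx$, and commutes locally with the $\gamma^i$. It thus preserves every $\phi\in\cO$, and the commutator formula for flows gives $D\psi_\infty Z=Z\circ\psi_\infty$ for every $Z\in\cL$. By (R2), $\psi_\infty(x_*)=x_*$. Since the maps are uniformly Lipschitz, $\|e\|\leq1/(2c')$ for small $E$ and $\cB'$, and \eqref{eq:quad} gives the claim.

In the boundary case, $L_{g_i}h(x_*)\neq0$ for some $i$. Choose a small $\sigma$ such that $h$ increases strictly along the arc from $x_*$ to $x_\dagger\coloneqq\gamma^i_\sigma x_*\in\cS\cap\cB$. If $\cB'$ is small and meets $\cD$, then a fixed ball about $x_\dagger$ lies in $\cD\cap\cB$, as do the arcs from $x$ to $\gamma^i_\sigma x$ for $x\in\cD\cap\cB'$. Apply the interior case at $x_\dagger$, and transport the estimate back along these arcs.
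\end{proof}

\begin{lem}\label{lem:boot}
After shrinking $\cB$, the map in Lemma~\ref{lem:conj} satisfies $\psi-\id=O(\varepsilon)$ on $\cD\cap\cB$.
\end{lem}
\begin{proof}
All estimates below are on $\cD\cap\cB$.

\emph{Step 1: Elimination of the learned drift.} Choose $u_0\in\cU_*$ and $\alpha>0$ such that $u_i\coloneqq u_0+\alpha\mathbf e_i\in\cU_*$ for $i=1,\dots,m$. For $i=0,\dots,m$, let $\Phi^i_t$ and $\hat\Phi^i_t$ be the flows of $X_i\coloneqq f+gu_i$ and $\hat X_i\coloneqq\hat f+gu_i$. For a fixed small $t_0>0$, define
\[
P_i(t,x)\coloneqq\hat\Phi^i_{-t}\psi(\Phi^i_tx),\quad
\psi_i(x)\coloneqq\frac1{t_0}\int_0^{t_0}P_i(t,x)\dd t.
\]
The maps $\psi_i$ are bounded in $C^s$. By (I) and \eqref{eq:conj}, $P_i=\psi+O(\delta)$, so $\psi_i=\psi+O(\delta)$. Integrating the identity $D_xP_i\,X_i=\partial_tP_i+\hat X_i(P_i)$ over $t$ gives
\[
D\psi_i\,X_i=\hat X_i\circ\psi+O(\delta).
\]
Subtract the equation for $i=0$ from the one for $i\geq1$. The term $\hat f\circ\psi$ cancels, and with $\zeta_i\coloneqq(\psi_0-\psi_i)/\alpha=O(\delta)$,
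\begin{equation}\label{eq:key}
D\psi_i\,g_i-g_i\circ\psi=L_{X_0}\zeta_i+O(\delta).
\end{equation}

\emph{Step 2: A preliminary bound.} Since $(s+2)(s-1)\geq s^2$ for $s\geq2$, we have $\delta^{1-1/s}\leq r^s$. Thus, by \eqref{eq:interp}, a map that is bounded in $C^s$ and is $O(\delta)$ has derivative $O(r^s)$. Applying this to $\zeta_i$ and $\psi_i-\psi$ in \eqref{eq:key} gives $D\psi\,g_i=g_i\circ\psi+O(r^s)$. By Gr\"onwall's inequality and \eqref{eq:out}, $\psi$ has defect $O(r^s)$. Let $e\coloneqq\psi-\id$ and $e_i\coloneqq\psi_i-\id$. Lemma~\ref{lem:rigid} and \eqref{eq:interp} give
\begin{equation}\label{eq:prelim}
e,\ e_i=O(r^s),\qquad De_i=O(r^{s-1}).
\end{equation}
Since $r^{2s}\leq\delta$, equation \eqref{eq:key} becomes
\begin{equation}\label{eq:lin}
L_{g_i}e_i=Dg_i\,e_i+L_{X_0}\zeta_i+O(\delta).
\end{equation}

\emph{Step 3: Averaging along the drift.} Write $\Phi\coloneqq\Phi^0$ and $\hat\Phi\coloneqq\hat\Phi^0$. As in kernel smoothing, fix $\varkappa\in C_c^\infty(0,1)$ with $\int\varkappa=1$ and $\int\theta^j\varkappa(\theta)\dd\theta=0$ for $1\leq j\leq s$, and define
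\[
(\Av F)(x)\coloneqq\int_0^1\varkappa(\theta)F(\Phi_{r\theta}x)\dd\theta.
\]
By (I), this average samples only points of $\cD$. By \eqref{eq:conj}, $e_i(\Phi_tx)=\hat\Phi_t\psi(x)-\Phi_tx+O(\delta)$. Solutions of an autonomous $C^s$ equation have $s+1$ bounded time derivatives, so the moment conditions give
\begin{equation}\label{eq:bias}
\Av e_i=e+O(r^{s+1}).
\end{equation}

We next show that
\begin{equation}\label{eq:comm}
L_{g_i}\Av e_i=\Av L_{g_i}e_i+O(r^{s+1}).
\end{equation}
With $t=r\theta$, the difference of the two terms is
\[
\int_0^1\varkappa(\theta)\,De_i(\Phi_tx)\big[D\Phi_t(x)g_i(x)-g_i(\Phi_tx)\big]\dd\theta.
\]
The bracket equals $tb(x)+O(r^2)$, where $b\coloneqq DX_0\,g_i-Dg_i\,X_0$. By \eqref{eq:prelim}, its remainder contributes $O(r^{s+1})$. For each $t$, the map $x\mapsto\psi_i(\Phi_tx)-\hat\Phi_t\psi(x)$ is bounded in $C^s$ and is $O(\delta)$, so its derivative is $O(r^s)$. Hence $De_i(\Phi_tx)=M(t)+O(r^s)$, where
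\[
M(t)\coloneqq D\hat\Phi_t(\psi(x))\,D\psi(x)\,D\Phi_t(x)^{-1}-I.
\]
By the variational equations, $M$ has $s$ bounded derivatives in $t$. Thus $tM(t)$ is a combination of $t,\dots,t^s$ up to $O(r^{s+1})$, and the moment conditions prove \eqref{eq:comm}.

Finally, integration by parts gives
\[
\Av L_{X_0}\zeta_i=-\frac1r\int_0^1\varkappa'(\theta)\zeta_i(\Phi_{r\theta}x)\dd\theta=O(\delta/r),
\]
and \eqref{eq:prelim} gives $\Av(Dg_i\,e_i)=Dg_i\,\Av e_i+O(r^{s+1})$. Applying $\Av$ to \eqref{eq:lin} and using \eqref{eq:scales} and \eqref{eq:comm},
\[
L_{g_i}\Av e_i=Dg_i\,\Av e_i+O(\varepsilon).
\]
The map $\bar\psi_i\coloneqq\id+\Av e_i$ therefore satisfies $D\bar\psi_i\,g_i=g_i\circ\bar\psi_i+O(\varepsilon)$, so it commutes with $\gamma^i$ up to $O(\varepsilon)$. By \eqref{eq:bias}, $\bar\psi_i=\psi+O(\varepsilon)$ for each $i$. Hence $\psi$ has defect $O(\varepsilon)$, and a second application of Lemma~\ref{lem:rigid} completes the proof.
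\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Delta\coloneqq\hat f-f$. By \eqref{eq:conj} and Lemma~\ref{lem:boot}, the function $t\mapsto\hat\Phi_tx-\Phi_tx$ is $O(r^{s+1})$ on $[0,r]$. Its derivative of order $s+1$ is bounded, so its first derivative at zero, which is $\Delta(x)$, is $O(r^s)$. By \eqref{eq:interp} and Taylor's formula, for $x\in\cD\cap\cB$,
\begin{equation}\label{eq:Delta}
x'-x=O(r^2)\ \Longrightarrow\ \Delta(x')-\Delta(x)=O(\varepsilon).
\end{equation}

Consider a plant arc $x(\cdot)$ in $\cK$ that starts in $\frac12\cB$. Let its duration be at most a fixed $\tau_1\leq\tau$, so small that the arc stays in $\frac34\cB$. Since its input $u$ has variation at most $\Lambda$, the time interval splits into $O(1/r)$ intervals of length at most $r$, in whose interiors $u$ oscillates by at most $r$. Replace $u$ by its mean on each interval. The new input $\tilde u$ satisfies $\|u-\tilde u\|_*\leq r^2$, so its trajectory $\tilde x$ from $x(0)$ is within $O(r^2)$ of $x$. In the boundary case, modify $\tilde u$ by Lemma~\ref{lem:soner} with $\nu=\mu$ and $d=O(r^2)$. In both cases, $\tilde u$ now has $O(1/r)$ constant pieces, $\tilde x-x=O(r^2)$, and $\tilde x$ stays in $\cD\cap\cB$.

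Apply \eqref{eq:conj} on each piece and add the errors using \eqref{eq:gron}. This gives $x_{\hat f}(t;\psi(x(0)),\tilde u)=\psi(\tilde x(t))+O(\delta/r)$, and Lemma~\ref{lem:boot} yields \eqref{eq:main} for $\tilde u$.

For any input, the difference $z$ between the model and plant trajectories from a common initial state satisfies
\[
z(t)=\int_0^t\Delta(x(\sigma))\dd\sigma+O\Big(\int_0^t\|z(\sigma)\|\dd\sigma\Big).
\]
Thus $\sup_t\|z(t)\|$ and $\sup_t\|\int_0^t\Delta(x(\sigma))\dd\sigma\|$ are comparable. By \eqref{eq:Delta}, the latter changes by $O(\varepsilon)$ when $\tilde u$ is replaced by $u$, so \eqref{eq:main} holds on the arc.

Finally, cover $\cK$ in case (a), or $\cS$ in case (b), by finitely many of the balls $\frac12\cB$, and let $\mathcal P$ consist of their probes. A trajectory of duration at most $T$ splits into $O(1)$ arcs of the kind just treated, and their errors add by \eqref{eq:gron}.
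\end{proof}

\section{Safe Optimal Control Design}
In this section, Assumptions~\ref{ass:smooth}--\ref{ass:reset} hold and $(g,C)$ is rigid on $\cS$. The first lemma, a standard multiplier argument (cf.\ \cite{hager}), shows that inputs of bounded variation suffice for Problem~\ref{prob:main}.

\begin{lem}\label{lem:bv}
For every $f\in\cF$ and $a\in\cS$, the value $J^*(a)$ is attained by an input of variation $O(1)$.
\end{lem}
\begin{proof}
A safe input exists by (H), and an optimal pair $(x^*,u^*)$ exists by weak compactness and convexity in $u$. By Lemma~\ref{lem:soner}, there is a constant $c$ such that $J^*(a)\leq J(a,v)+cd$ for every input $v$ whose trajectory stays in $\cS_{-d}$, with $d$ small. Let $J'_v$ and $x'_v$ be the derivatives of the cost and the trajectory at $u^*$ in the direction $v-u^*$. Since $h(x^*)\geq0$, every input $v$ in $\cU$ satisfies
\[
J'_v+c\max_t\big(-Dh(x^*(t))x'_v(t)\big)_+\geq0.
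\]
The second term is the maximum of $-\int Dh\,x'_v\dd\varrho$ over nonnegative measures $\varrho$ on $[0,T]$ of mass at most $c$. These form a weak-$*$ compact convex set, so the minimax theorem provides one $\varrho$ that works for all $v$. Let $\Psi$ be the transition matrix of the variational equation, and set
\[
\pi(t)\coloneqq\int_{(t,T]}\Psi(\sigma,t)^\top\big(DQ^\top\dd\sigma-Dh^\top\dd\varrho(\sigma)\big).
\]
Then $\int(2Ru^*+g^\top\pi)^\top(v-u^*)\dd t\geq0$ for all $v$. Hence $u^*(t)$ minimizes $u^\top Ru+\pi^\top gu$ over $\cU$ for almost every $t$. The minimizer is a Lipschitz function of $g^\top\pi$, which has variation $O(1)$.
\end{proof}

Let $\ell\geq\eta$ bound $|\dot h|$ on $\Omega$ for all drifts and inputs. Set
\[
\tau_0\coloneqq\mu_0/(5\ell),\qquad\mu_1\coloneqq\mu_0-\eta\tau_0,
\]
and take $\mathcal P$ from Theorem~\ref{thm:main}(b). Fix a probe $p$ of any duration $\tau_p\leq\eta\tau_0/(2\ell)$. From $\cS_{\mu_0}$, this probe keeps $h\geq\mu_1+\eta\tau_0/2$.

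Let $0\leq\nu\leq\nu'\leq2\mu_0$. By (H) in reverse time, each point of $\cS_\nu$ is reached from $\cS_{\nu'}$, within $\cS_\nu$ and in time at most $(\nu'-\nu)/\eta$, by an input with at most $\lceil2\mu_0/(\eta\tau_h)\rceil$ constant pieces. Call any input with at most this many constant pieces and duration at most $2\mu_0/\eta$ a \emph{lead-in}.

Consider all lead-ins followed by test inputs, extended by zero to the duration $T_1\coloneqq2\mu_0/\eta+3\tau_0$. They depend in a Lipschitz way, for $\|\cdot\|_*$, on $O(1)$ bounded parameters. This family therefore contains a $\delta$-dense subset $\mathcal V$ of size $\delta^{-O(1)}$. Let $\Lambda_1$ bound the variation of the inputs in $\mathcal V$, and that of the inputs in Lemma~\ref{lem:bv} after modification by Lemma~\ref{lem:soner}.

To \emph{fit} a model to a set of episodes means to select $\hat f\in\cF$ such that each recorded output is reproduced within $\delta$ by a model trajectory in $\Omega$. If the episodes are safe, the true drift is one such choice. The episodes \emph{cover} $\cS_\mu$ if every test trajectory in $\cS_\mu$ is the final segment of a plant trajectory whose initial state and input are within $\delta$ of those of a recorded episode that lasts at least as long. For episodes of duration at most $\tau_p+T_1$, \eqref{eq:gron} then shows that a fitted model is $c_0\delta$-consistent on $\cS_\mu$, for a fixed constant $c_0$.

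\begin{lem}\label{lem:transfer}
Let $\hat f$ be $c_0\delta$-consistent on $\cS_\mu$, with $0\leq\mu\leq\mu_1$ and $\delta$ small. Consider an episode that applies $p$ and then an input of variation at most $\Lambda_1$ and duration at most $\max\{T,T_1\}$. Let $\hat x$ be given by \eqref{eq:observer}. There are constants $c_1,c_2$ such that the following hold.
\begin{itemize}
\item[(i)] If $x$ stays in $\cS_\mu$, or $\hat x$ stays in $\cS_{\mu+c_1\varepsilon}$, then $x$ stays in $\cS_\mu$ and $\|x-\hat x\|+|h(x)-h(\hat x)|<c_1\varepsilon$.
\item[(ii)] If $x$ or $\hat x$ stays in $\cS_{\mu-d}$, with $d\geq0$ small, then $|h(x)-h(\hat x)|\leq c_2(\varepsilon+d)$.
\end{itemize}
\end{lem}
\begin{proof}
Corollary~\ref{cor:obs} gives the inequality in (i) for as long as $x$ stays in $\cS_\mu$. If $h(\hat x)\geq\mu+c_1\varepsilon$, this inequality excludes a first time at which $h(x)=\mu$, which proves (i).

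For (ii), let $c_1'$ be the constant in (i) for inputs whose variation has been increased as in Lemma~\ref{lem:soner}. Apply that lemma after the probe, with $\nu=\mu+c_1'\varepsilon$, to whichever of $x$ and $\hat x$ stays in $\cS_{\mu-d}$. Part (i) applies to the modified input, and by \eqref{eq:gron} the modification changes both trajectories by $O(\varepsilon+d)$.
\end{proof}

Let $k_1\coloneqq3+3c_2$ and $k_2\coloneqq k_1+c_2(1+k_1)$.

\begin{algo}\label{alg}\leavevmode
\begin{enumerate}
\item For each $v\in\mathcal V$, run one batch in which $v$ is applied for a time $4\tau_0$. Fit $\hat f$ and set $\mu\gets\mu_1$.
\item While $\mu\geq k_2\varepsilon$, perform the following round. For each $v\in\mathcal V$, run one batch in which $p$ is applied, $\hat x$ is computed from \eqref{eq:observer}, and $v$ is applied until it ends or $h(\hat x)$ falls to $\mu-k_1\varepsilon$. Then fit a new $\hat f$ and set $\mu\gets\mu-\varepsilon$.
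\item Return the following controller. Apply $p$ and compute $\hat a$. \emph{Accept} an input of duration $T$ and variation at most $\Lambda_1$ if its prediction $\hat x$ stays in $\cS_{\mu+c_1\varepsilon}$. Apply an accepted input whose predicted cost is within $\varepsilon$ of the infimum over accepted inputs.
\end{enumerate}
\end{algo}

\begin{thm}\label{thm:safe}
Let Assumptions~\ref{ass:smooth}--\ref{ass:reset} hold, and let $(g,C)$ be rigid at every point of $\cS$. There exist $c,N,\delta_0>0$ such that the following hold for $0<\delta\leq\delta_0$, every $f\in\cF$, and every noise bounded by $\delta$.
\begin{itemize}
\item[(i)] Algorithm~\ref{alg} keeps the plant in $\cS$ during every episode and stops after at most $\delta^{-N}$ batches.
\item[(ii)] From every initial state in $\cS_{\mu_0}$, each accepted input keeps the plant in $\cS$ with $\|x-\hat x\|\leq c\varepsilon$. Each input of duration $T$ and variation at most $\Lambda_1$ that keeps the plant in $\cS_{c\varepsilon}$ is accepted.
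\item[(iii)] The input $u$ applied after the probe satisfies
\[
J(x(\tau_p),u)\leq J^*(x(\tau_p))+c\,\delta^{(s+1)/(s+2)}.
\]
\end{itemize}
\end{thm}
\begin{proof}
We show by induction that all episodes are safe and that each model is fitted to episodes that cover the corresponding set $\cS_\mu$. In Step~1, $h\geq\mu_0-4\ell\tau_0>0$. A test trajectory in $\cS_{\mu_1}$ lasts at most $3\tau_0$, and its initial point is reached from $\cS_{\mu_0}$ by a lead-in of duration at most $\tau_0$. Hence these episodes cover $\cS_{\mu_1}$.

Consider a round of Step~2. Lemma~\ref{lem:transfer}(ii) with $d=k_1\varepsilon$ gives $h(x)\geq\mu-k_2\varepsilon\geq0$, so the round is safe. Take a test trajectory in $\cS_{\mu-\varepsilon}$. Extend it backward by a lead-in to $\cS_{2\mu_0}$, and then through the probe $p$ to a point of $\cS_{\mu_0}$. Some episode of the round has initial state and planned input within $\delta$ of those of this extension. Since $\delta=o(\varepsilon)$, that episode, if uninterrupted, stays in $\cS_{\mu-2\varepsilon}$ until the end of the test. Lemma~\ref{lem:transfer}(ii) gives, over the same interval,
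\[
h(\hat x)\geq\mu-2\varepsilon-3c_2\varepsilon>\mu-k_1\varepsilon.
\]
The episode is therefore not interrupted before the test ends, and the round covers $\cS_{\mu-\varepsilon}$. There are at most $\mu_1/\varepsilon$ rounds of $|\mathcal V|$ batches, which proves (i).

At termination, $0\leq\mu<k_2\varepsilon$. By Lemma~\ref{lem:transfer}(i), accepted inputs are safe, and inputs of variation at most $\Lambda_1$ that keep the plant in $\cS_{\mu+2c_1\varepsilon}$ are accepted. This proves (ii).

For (iii), apply Lemma~\ref{lem:soner} with $\nu=d=\mu+2c_1\varepsilon$ to the optimal input from $x(\tau_p)$ given by Lemma~\ref{lem:bv}. The result is an accepted input of cost $J^*(x(\tau_p))+O(\varepsilon)$. By (ii), the true and predicted costs of each accepted input differ by $O(\varepsilon)$, and (iii) follows.
\end{proof}

\section{Optimality of the Exponent}
The following theorem applies whenever the drift has a component outside $\cL(x)$. For a single-input system, this only requires $f$ and $g$ to be linearly independent at one point.

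\begin{thm}\label{thm:lower}
Let $f$ be smooth and lie in the $C^s$ interior of $\cF$. Let $x_*$ be regular with $f(x_*)\notin\cL(x_*)$, and let $\xi\in\ker C$ be a unit vector. For each $T>0$ there are a ball $\cB$ about $x_*$ and $c>0$ such that the following hold for small $\delta$, for any deterministic learner and any number of episodes of duration at most $T$.
\begin{itemize}
\item[(i)] Whenever the plant $f$, run without noise, is at a point of $\cB$, there is a plant in $\cF$ that generates identical data with noise bounded by $\delta$ and whose state at that time is at least $c\varepsilon$ away.
\item[(ii)] Suppose also that $h(x_*)=0$ and $Dh(x_*)\xi\neq0$, and that episodes start in $\cS_{\mu_0}$. If the learner is safe for all plants in $\cF$ and all admissible noises, then, when run on $f$ without noise, it never enters $\{x\in\cB:h(x)<c\varepsilon\}$. This holds even if it knows the initial states.
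\end{itemize}
\end{thm}
\begin{proof}
By the Frobenius theorem, for small $\cB$ there is a smooth function $\vartheta$ with $L_{g_i}\vartheta=0$ and $L_f\vartheta\geq1$ on $3\cB$. Let $\chi$ be a smooth cutoff supported in $2\cB$ and equal to one on $\cB$, and let $b\in C_c^\infty(-1,1)$ satisfy $b(0)=1$. For $a\in\cB$ and small $\lambda>0$, define
\[
\psi(x)\coloneqq x+\lambda r^{s+1}\chi(x)\,b\Big(\frac{\vartheta(x)-\vartheta(a)}{r}\Big)\xi.
\]
Then $\|\psi-\id\|_{C^{s+1}}=O(\lambda)$. Hence $\psi$ is a diffeomorphism, and $f_a\coloneqq(D\psi f)\circ\psi^{-1}$ belongs to $\cF$.

If $x(\cdot)$ is a trajectory of $f$, then $z\coloneqq\psi(x)$ satisfies
\[
\dot z=f_a(z)+g(z)u+\big(D\psi(x)g(x)-g(\psi(x))\big)u.
\]
Since $L_{g_i}\vartheta=0$, the last term is $O(\lambda r^{s+1})$. It vanishes unless $x\in2\cB$ and $|\vartheta(x)-\vartheta(a)|\leq r$. On any time window of fixed small length that meets $2\cB$, the trajectory stays in $3\cB$, where $\dot\vartheta\geq1$ for every input. The last term is therefore active for a total time $O(r)$, and Gr\"onwall's inequality gives
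\[
x_{f_a}(t;\psi(x(0)),u)=\psi(x(t))+O(\lambda\delta).
\]
Since $C\psi(x)=Cx$, we can fix $\lambda$ so that the two outputs differ by at most $\delta$ for all inputs and initial states. With this difference as its noise, the plant $f_a$ generates the same data as $f$ and hence receives the same inputs. When $x(t)=a$, its state is $a+\lambda\varepsilon\xi+O(\delta)$, which proves (i).

For (ii), choose the sign of $\xi$ so that $Dh(x_*)\xi<0$. Take $\cB$ so small that this inequality holds uniformly on $2\cB$ and $2\cB\cap\cS_{\mu_0}=\emptyset$. The two plants then have the same initial states. If $h(a)<c\varepsilon$ with $c$ small, the plant $f_a$ is outside $\cS$ when $f$ is at $a$.
\end{proof}

\section{Examples}
\subsection{Pairs That Are Not Rigid}
If $g$ is constant, then $\cN(x)=\ker C$, so rigidity requires the full state to be measured. The two simulation examples of \cite{ogri} are not rigid either. Both have $y=x_1$, with $g=x_2\mathbf e_2$ in the first and $g=(\cos2x_1+2)\mathbf e_2$ in the second. For any smooth $\varphi$, the respective maps
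\[
\psi(x)=\big(x_1,e^{\varphi(x_1)}x_2\big),\qquad\psi(x)=\big(x_1,x_2+\varphi(x_1)\big)
\]
preserve $g$ and the output globally. If $\varphi$ vanishes at $0$ and at $x_1(0)$, then the plant $(D\psi f)\circ\psi^{-1}$ has the same equilibrium, the same initial state, and the same response to every input as $f$, but a different $x_2$ during the transient. Consequently, for a drift class that contains both plants, no tuning of an observer makes the error bound used by the robust CBF arbitrarily small.

\subsection{Rigid Pairs}
Let $n\geq2$, $C=\mathbf e_1^\top$, $h(x)=1-\|x\|^2$, and $g(x)=Gx$ near $\Omega$, where $G$ has $-1$ on its diagonal, $\frac12$ on its superdiagonal, and zeros elsewhere. The functions $CG^kx$, $0\leq k<n$, determine $x$, so the pair is rigid. By Lemma~\ref{lem:obs}, Assumption~\ref{ass:obs} holds for every ball $\cF$ in $C^s$. Since $|L_gh|\geq\|x\|^2$, Assumption~\ref{ass:cbf} holds for large $\bar u$. Theorems~\ref{thm:safe} and \ref{thm:lower} both apply, so the optimal worst-case estimation error and safety margin have exact order $\delta^{(s+1)/(s+2)}$ for every $n$.

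Rigidity can also come from brackets. Let $n=m=2$, $y=x_1$, $g_1=\mathbf e_1$, and $g_2=(1+x_1x_2)\mathbf e_2$. No function in $\cO$ depends on $x_2$. However, $[g_1,g_2]=x_2\mathbf e_2$ and $[g_2,[g_1,g_2]]=\mathbf e_2$, so $\cL_a$ contains $(x_2-a_2)\mathbf e_2$ and the pair is rigid at every $a$. Assumption~\ref{ass:obs} holds if $\partial f_1/\partial x_2$ has a positive lower bound on $\Omega$, uniformly over $\cF$.

\subsection{Comparison with a Single Trajectory}
Consider the state $(\vartheta,x_0,\dots,x_k)$, the output $(\vartheta,x_0)$, the field $g=(0,x_1,\dots,x_k,0)^\top$, and a $C^s$ ball $\cF$ about $f=(1,0,\dots,0)^\top$. The set $\cO$ contains all coordinates, so Theorem~\ref{thm:main}(a) applies for every $k$. A single episode yields a much worse exponent.

\begin{prop}\label{prop:single}
For this system and one episode on $[0,1]$ from the known initial state $0$, every deterministic controller and estimator have worst-case error at least $c\,\delta^{(s/(s+1))^k}$ at $t=1$, for some $c>0$ and all small $\delta$.
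\end{prop}
\begin{proof}
Under $f$, all $x_j$ vanish. Let $u$ be the input applied in response to $y=(t,0)$. Fix $M$ large, and for small $\sigma_k>0$ set $\sigma_j\coloneqq M\sigma_{j+1}^{1+1/s}$ for $j<k$. Let $x_k(t)\coloneqq\sigma_kt$. For $j=k-1,\dots,0$, extend $v_j\coloneqq x_{j+1}u$ by zero, let $\bar v_j$ be its mollification at scale $M\sigma_{j+1}^{1/s}$, and set $x_j(t)\coloneqq\int_0^t(v_j-\bar v_j)$. By induction, $|x_j|\leq2^{k-j}\sigma_j$ and $\|\bar v_j\|_{C^s}=O(M^{-s})$.

These functions, with $\vartheta=t$, form the trajectory under $u$ of the drift $(1,-\bar v_0(\vartheta),\dots,-\bar v_{k-1}(\vartheta),\sigma_k)^\top$, which lies in $\cF$. If $\sigma_k$ is a small multiple of $\delta^{(s/(s+1))^k}$, then $|x_0|\leq\delta$. The two plants then generate the same data, while their values of $x_k(1)$ differ by $\sigma_k$.
\end{proof}

\section{Conclusion}
This paper shows that a known control effectiveness can fix the coordinates of a learned model. For bounded, uniformly observable classes of $C^s$ drifts and a rigid pair $(g,C)$, an output misfit $\delta$ certifies a finite-horizon state error of order $\delta^{(s+1)/(s+2)}$. With resets and sufficient control authority, this accuracy can be reached safely, and it bounds the excess cost. The exponent is optimal in the worst case for both estimation and the safety margin. Where the rank condition fails generically, local recovery of the state requires additional prior knowledge of the drift.

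Some constants are obtained by compactness and are not explicit, and Algorithm~\ref{alg} uses them as design parameters. The polynomial bound concerns the number of batches, and no claim is made about the computational cost of fitting a model. Drifts that are merely Lipschitz, learning without resets, and the exact exponent for bracket-generating $g$, which Theorem~\ref{thm:lower} does not cover, remain to be studied.

\begin{thebibliography}{99}
\bibitem{ames} A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.
\bibitem{cohen} M. H. Cohen and C. Belta, ``Safe exploration in model-based reinforcement learning using control barrier functions,'' \emph{Automatica}, vol.~147, 2023.
\bibitem{berkenkamp} F. Berkenkamp, M. Turchetta, A. P. Schoellig, and A. Krause, ``Safe model-based reinforcement learning with stability guarantees,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2017.
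\bibitem{prajapat} M. Prajapat, J. K\"ohler, M. N. Zeilinger, and A. Krause, ``Safe and near-optimal control with online dynamics learning,'' arXiv:2509.16650, 2025.
\bibitem{agrawal} D. R. Agrawal and D. Panagou, ``Safe and robust observer-controller synthesis using control barrier functions,'' \emph{IEEE Control Syst. Lett.}, vol.~7, 2023.
\bibitem{vanwijk} D. E. J. van Wijk, T. G. Molnar, S. Coogan, M. Majji, A. D. Ames, and J. W. Burdick, ``Output feedback backup control barrier functions: Safety guarantees under input bounds and state estimation error,'' arXiv:2604.19893, 2026.
\bibitem{mousavi} S. S. Mousavi, P. Mestres, and A. D. Ames, ``Functional observers for output-feedback safety with high-order control barrier functions,'' arXiv:2609.14104, 2026.
\bibitem{ogri} T. E. Ogri, M. Qureshi, Z. I. Bell, W. A. Makumi, and R. Kamalapurkar, ``Safe output-feedback adaptive optimal control of affine nonlinear systems,'' arXiv:2510.20081, 2025.
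\bibitem{sussmann77} H. J. Sussmann, ``Existence and uniqueness of minimal realizations of nonlinear systems,'' \emph{Math. Syst. Theory}, vol.~10, 1977.
\bibitem{jakubczyk} B. Jakubczyk, ``Existence and uniqueness of realizations of nonlinear systems,'' \emph{SIAM J. Control Optim.}, vol.~18, 1980.
\bibitem{vajda} S. Vajda, K. R. Godfrey, and H. Rabitz, ``Similarity transformation approach to identifiability analysis of nonlinear compartmental models,'' \emph{Math. Biosci.}, vol.~93, 1989.
\bibitem{loman} T. E. Loman, A. P. Browning, and R. E. Baker, ``Structural functional identifiability and model discovery in differential equation models,'' arXiv:2606.30289, 2026.
\bibitem{combes} P. Combes, A. K. Jebai, F. Malrait, P. Martin, and P. Rouchon, ``Adding virtual measurements by signal injection,'' arXiv:1510.00338, 2015.
\bibitem{martinelli} A. Martinelli, ``Nonlinear unknown input observability: The general analytic solution,'' arXiv:1704.03252, 2017.
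\bibitem{nagano} T. Nagano, ``Linear differential systems with singularities and an application to transitive Lie algebras,'' \emph{J. Math. Soc. Japan}, vol.~18, 1966.
\bibitem{krener} A. J. Krener, ``On the equivalence of control systems and the linearization of nonlinear systems,'' \emph{SIAM J. Control}, vol.~11, 1973.
\bibitem{hermann} R. Hermann and A. J. Krener, ``Nonlinear controllability and observability,'' \emph{IEEE Trans. Autom. Control}, vol.~22, 1977.
\bibitem{soner} H. M. Soner, ``Optimal control with state-space constraint I,'' \emph{SIAM J. Control Optim.}, vol.~24, 1986.
\bibitem{sussmann73} H. J. Sussmann, ``Orbits of families of vector fields and integrability of distributions,'' \emph{Trans. Amer. Math. Soc.}, vol.~180, 1973.
\bibitem{hager} W. W. Hager, ``Lipschitz continuity for constrained processes,'' \emph{SIAM J. Control Optim.}, vol.~17, 1979.
\end{thebibliography}
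\end{document}
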